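# A Short Proof That Trans-Causalization of NAT-Modeled Bayesian Networks Is Exact

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Non-Impeding Noisy-AND Tree (NAT) describes how an effect depends on its causes with a number of parameters linear in the number of causes. Trans-causalization, due to Xiang and Loker, converts a finite discrete Bayesian network with NAT models into an ordinary network with at most two parents per variable. Their main theorem states that the conversion preserves the joint distribution of the original variables. Its proof passes through five lemmas and six theorems on individual gates. We prove the same theorem, for the same construction, from one short lemma and one induction on the tree. Once the causes are fixed, inactive branches drop out, and what remains is a tree of minima and maxima of independent variables. The polynomial space bound follows by counting. (Keywords: Bayesian networks, Causal independence models, NIN-AND trees)**

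## I. Introduction

A discrete Bayesian network (BN) [1] represents a joint probability distribution (JPD) as a product of conditional probability tables (CPTs), one for each node of a directed acyclic graph. The size of a CPT is exponential in the number of parents. Local models such as noisy-OR [1] and noisy-MAX [2], [3] avoid this cost by assuming a particular interaction among the parents. NAT models [4] extend them to causes that reinforce or undermine one another in nested groups.

Standard inference algorithms do not accept NAT models as input. Xiang and Loker [5] therefore replace each NAT by a BN segment made of hidden variables with small CPTs. They call the operation *trans-causalization*, and an earlier version of it appeared in [6]. Their main result is that the operation is exact, for a single NAT model [5, Theorem 7] and hence for a whole network [5, Theorem 8].

The proof in [5] is the only complete one known to us. It analyzes six kinds of gate segments, each with groups of causes as inputs, and then contracts the NAT one level at a time. We give a direct proof that uses none of those intermediate results. It covers every NAT topology, all finite domains, all parameter values, and every configuration of active and inactive causes. The hidden variables keep exactly the domains and CPTs chosen in [5].

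The probabilistic ingredients are classical. An effect is treated as a function of independent contributions in [7], [8]. The product rules for minima and maxima of independent variables are those of noisy-MAX [3] and of series-parallel reliability [9]; see [10] for general min-max expressions. They are also used for single gates in [5, Theorems 1 and 2]. Our contribution is to express the six CPT types of [5] by two rules, and to observe that a single property of the domains then removes all inactive branches. After that, the product rules apply to the entire tree.

Section II defines NAT models, and Section III describes the construction. Sections IV, V, and VI give the proof at the level of gates, NAT models, and BNs, respectively. Section VII compares it with the original.

## II. Background on NAT Models

A NAT model [4], [5] relates an effect $e$ to causes $c_1,\dots,c_n$, all with finite domains. Each of these variables has one *inactive* value, and its other values are *active*. We identify the effect value $e^k$ with its index $k$. Thus $e$ has domain $D_e=\{0,\dots,\eta\}$, where $0$ is inactive.

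For each active value of $c_i$, the model specifies a distribution $p_i(\cdot\mid c_i)$ on $D_e$. It is the distribution of $e$ when $c_i$ is the only active cause. Its entries for $k\ge1$ are called *single-causals*, and the remaining mass is at $0$.

The NAT itself is a tree whose arcs point toward a *final gate* $r$ (the leaf gate of [5]). Its sources are the causes, each occurring once. Every other node is a gate with at least two inputs. A gate is either *direct* (undermining) or *dual* (reinforcing), and the two types alternate along each path.

Fix a configuration $\underline c$ of the causes. A gate is *active* if some active cause lies upstream of it. Let $A(u)$ be the set of active inputs of gate $u$. A direct gate multiplies probabilities of success, and a dual gate multiplies probabilities of failure [5, Eqns. (1) and (2)]. Gates are *non-impeding*, which means that only active inputs enter the product. Definition 1 spells this out.

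*Definition 1:* For each active node $u$ and $1\le k\le\eta$, define $S_u(k)$ by

$$S_u(k)=\sum_{j\ge k}p_i(j\mid c_i)\qquad\text{if $u$ is the cause $c_i$},\tag{1}$$

$$S_u(k)=\prod_{v\in A(u)}S_v(k)\qquad\text{if $u$ is a direct gate},\tag{2}$$

$$1-S_u(k)=\prod_{v\in A(u)}\bigl(1-S_v(k)\bigr)\qquad\text{if $u$ is a dual gate}.\tag{3}$$

The *CPT of the NAT model* is given by $P(e\ge k\mid\underline c)=S_r(k)$ if some cause is active, and by $P(e=0\mid\underline c)=1$ otherwise.

A gate with one active input passes that input on unchanged. Hence Definition 1 evaluates the NAT derived by removing the inactive causes.

For instance, in the surface enhancer example of [5], two dual gates with two causes each feed a direct final gate. Suppose each active cause has $S(2)=0.4$. If the active causes are the two at one dual gate, then $S_r(2)=1-0.6^2=0.64$. If exactly one cause is active at each dual gate, then $S_r(2)=0.4^2=0.16$. If all four are active, then $S_r(2)=0.64^2=0.4096$.

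## III. Trans-Causalization: Construction & Overview

This section restates the construction of [5] in a uniform notation.

### A. Structure

The *BN segment* of a NAT model has an output variable $x_u$ for each node $u$ of the NAT.

- If $u$ is the cause $c_i$, then $x_u$ is a new variable $z_i$ whose only parent is $c_i$.
- If $u$ is a gate with inputs $v_1,\dots,v_\omega$, their outputs are joined by a divorcing chain [11] of *combining variables* $y_1,\dots,y_{\omega-1}$. The parents of $y_1$ are $x_{v_1}$ and $x_{v_2}$. For $j\ge2$, the parents of $y_j$ are $y_{j-1}$ and $x_{v_{j+1}}$. The output is $x_u=y_{\omega-1}$.

The output $x_r$ is the effect $e$. The other gate outputs are the quasi-effects of [5]. Combining variables of direct gates are called *min-variables*, and those of dual gates are called *max-variables*. A *segment variable* is a $z_i$ or a combining variable. Every segment variable other than $e$ is hidden and has exactly one child.

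### B. Domains

A segment variable is *narrow* if its domain is $D_e$. It is *wide* if its domain is $D_e\cup\{aaci\}$, where $aaci$ stands for "all above causes inactive." The *idle value* of a variable is $0$ if it is narrow and $aaci$ if it is wide.

The effect $e$ is narrow. If the final gate is dual, then its combining variables and their parents are also narrow. All other segment variables are wide. This is the assignment in [5, Table I], where the narrow variables other than $e$ are the auxiliary variables of a dual gate at level 1 and the quasi-effects of direct gates at level 2.

The proof uses one immediate consequence:

> $(*)$ The child of a narrow hidden variable is a narrow max-variable.

### C. CPTs

The CPTs of the segment are given by two rules.

**R1.** If $c_i$ is active, then $z_i$ has distribution $p_i(\cdot\mid c_i)$ on $D_e$. Otherwise, $z_i$ takes its idle value.

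**R2.** A min-variable (max-variable) discards the parents equal to $aaci$ and takes the minimum (maximum) of the rest. If no parent remains, it takes its own idle value.

Specializing the rules to narrow and wide variables gives the six CPT types assigned in [5, Table II], as listed below. A narrow max-variable has only narrow parents, so for it R2 is the ordinary maximum.

TABLE I
THE CPTS OF [5] AS INSTANCES OF R1 AND R2 (EQUATION NUMBERS ARE THOSE OF [5])

| Variable | Rule | Narrow | Wide |
|---|---|---|---|
| $z_i$ | R1 | SC, Eqn. (4) | SC$^+$, Eqn. (7) |
| max-variable | R2 | MAX, Eqn. (5) | PMAX$^+$, Eqn. (11) |
| min-variable | R2 | PMIN, Eqn. (8) | PMIN$^+$, Eqn. (10) |

For a fixed configuration $\underline c$, let $Q_{\underline c}$ be the product of the segment CPTs. It is the distribution obtained by drawing $z_1,\dots,z_n$ independently according to R1 and then computing the combining variables by R2. We first determine what each gate computes, and then find the marginal of $Q_{\underline c}$ on $e$.

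## IV. Behavior of Gate Segments

Fix $\underline c$. Call a segment variable *live* if it has an active cause among its ancestors. Liveness depends only on $\underline c$, and $x_u$ is live exactly when $u$ is active. Lemma 1 shows that variables that are not live can be ignored.

*Lemma 1:* With probability one under $Q_{\underline c}$, every live variable takes a value in $D_e$, every other segment variable takes its idle value, and every active gate $u$ satisfies

$$x_u=\begin{cases}\min_{v\in A(u)}x_v,&\text{if $u$ is direct},\\[2pt] \max_{v\in A(u)}x_v,&\text{if $u$ is dual}.\end{cases}\tag{4}$$

*Proof:* We prove the first two assertions in topological order. For $z_i$, they are R1. Let $y$ be a combining variable, and assume them for its parents.

A live parent has a value in $D_e$, so R2 keeps it. A parent that is not live holds its idle value. If that value is $aaci$, R2 discards it. If it is $0$, then $y$ is a narrow max-variable by $(*)$. Discarding this parent as well does not change $y$, because $0$ is both the least element of $D_e$ and the idle value of $y$.

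Thus $y$ is the minimum or maximum of its live parents if it has any, and is idle otherwise. Since $y$ is live exactly when it has a live parent, the two assertions hold for $y$. Applying this description along the chain of gate $u$ gives Eqn. (4). □

## V. Exactness for NAT Models

Theorem 1 states that the segment reproduces the NAT model. It is [5, Theorem 7].

*Theorem 1:* For any NAT model over $e$ and $c_1,\dots,c_n$, summing the hidden variables out of the product of the CPTs in its BN segment gives the CPT $P(e\mid c_1,\dots,c_n)$ of the model.

*Proof:* Fix $\underline c$ and write $Q=Q_{\underline c}$. If no cause is active, then $Q(e=0)=1$ by Lemma 1, as required. Otherwise, fix $1\le k\le\eta$. We show by induction on the tree that

$$Q(x_u\ge k)=S_u(k)\qquad\text{for every active node }u.$$

For a cause, this follows from R1 and Eqn. (1). Let $u$ be an active gate. Distinct inputs of $u$ have disjoint sets of upstream causes. The variables $x_v$, $v\in A(u)$, are therefore functions of disjoint sets of the independent $z_i$, and so are independent. By Eqn. (4) and the inductive hypothesis,

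$$Q(x_u\ge k)=Q\bigl(x_v\ge k\text{ for all }v\in A(u)\bigr)=\prod_{v\in A(u)}S_v(k)$$

if $u$ is direct, and

$$Q(x_u<k)=Q\bigl(x_v<k\text{ for all }v\in A(u)\bigr)=\prod_{v\in A(u)}\bigl(1-S_v(k)\bigr)$$

if $u$ is dual. Eqns. (2) and (3) complete the induction.

Taking $u=r$ gives $Q(e\ge k)=P(e\ge k\mid\underline c)$ for $k=1,\dots,\eta$. These values determine a distribution on $D_e$. □

## VI. Exactness for NAT-Modeled BNs

Let $\Gamma$ be a *NAT-modeled BN* over a finite set $V$ of variables with finite domains. That is, variables with at most two parents have tabular CPTs, and the others have NAT models. Its *trans-causalization* $\Omega$ is obtained by replacing the incoming arcs and the CPT of each NAT-modeled variable with the corresponding segment. Different segments use different hidden variables. Let $W$ be the set of all hidden variables.

The graph of $\Omega$ is acyclic. To order it, take a topological order of $\Gamma$ and insert the hidden variables of each segment, in topological order, just before its effect.

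Theorem 2 is [5, Theorem 8] together with the space bound of [5, Section VIII]. The step from one family to the network is the usual exchange of sum and product, as in [5].

*Theorem 2:* The JPDs of $\Gamma$ and $\Omega$ satisfy

$$\sum_W P_\Omega(V,W)=P_\Gamma(V).$$

If $\Gamma$ has $N$ variables, each with at most $\kappa$ values and at most $n$ parents $(n\ge1)$, then the CPTs of $\Omega$ have $O(Nn\kappa^3)$ entries in total.

*Proof:* For $v\in V$, let $\pi(v)$ be its parents in $\Gamma$. If $v$ is NAT-modeled, let $W_v$ be the hidden variables of its segment and $F_v$ the product of the segment CPTs. Otherwise, let $W_v=\emptyset$ and let $F_v$ be the CPT of $v$. The sets $W_v$ are disjoint with union $W$, and $F_v$ involves only $v$, $\pi(v)$, and $W_v$. By Theorem 1,

$$\sum_W P_\Omega(V,W)=\sum_W\prod_{v\in V}F_v=\prod_{v\in V}\sum_{W_v}F_v=\prod_{v\in V}P_\Gamma(v\mid\pi(v))=P_\Gamma(V).$$

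The variables of a segment with $m\le n$ causes form a full binary tree with sources $z_1,\dots,z_m$, so there are $2m-1$ of them. Hence $\Omega$ has at most $2Nn$ variables. Each has at most two parents and at most $\kappa+1$ values, so the CPTs have at most $2Nn(\kappa+1)^3$ entries. □

In particular, given any observation on $V$ of positive probability, the two networks have the same posterior over $V$.

## VII. Discussion and Conclusion

### A. Discussion on the Two Proofs

Three parts of the argument in [5] are no longer needed.

First, divorcing is justified there by examining the terms in sums of products of deterministic CPTs [5, Lemmas 1–4, Theorems 3 and 4]. We treat deterministic variables as functions of the $z_i$. A divorcing chain is then just an iterated minimum or maximum.

Second, gate segments with narrow and wide outputs receive separate treatment there, the latter in [5, Lemma 5, Theorems 5 and 6]. The idle value lets one rule cover both. The only point where a hidden variable lacks $aaci$ is before a maximum, and there $0$ serves the same purpose. This is property $(*)$. Some such property is necessary: as noted in [5], an inactive branch that sent $0$ into a minimum would suppress the active branches.

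Third, the induction in [5] changes the network. It contracts a gate into one variable with many parents, so every gate result must be proved for groups of causes, starting from [5, Theorems 1 and 2]. It also has four base cases and two inductive cases, according to level and gate type. Our induction takes place in the single distribution $Q_{\underline c}$ and refers to neither groups nor levels.

### B. Conclusion

We have proved the exactness theorem and the space bound of Xiang and Loker, with their construction unchanged. For each configuration of the causes, the segment computes nested minima and maxima of the independent contributions of the active causes. The equations that define a NAT model are the product rules for those minima and maxima.

## References

[1] J. Pearl, *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference*. Morgan Kaufmann, 1988.

[2] M. Henrion, "Some practical issues in constructing belief networks," in *Uncertainty in Artificial Intelligence 3*. Elsevier, 1989, pp. 161–173.

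[3] F. Díez, "Parameter adjustment in Bayes networks: The generalized noisy OR-gate," in *Proc. 9th Conf. on Uncertainty in Artificial Intelligence*, 1993, pp. 99–105.

[4] Y. Xiang, "Non-impeding noisy-AND tree causal models over multi-valued variables," *Int. J. Approximate Reasoning*, vol. 53, no. 7, pp. 988–1002, 2012.

[5] Y. Xiang and D. Loker, "Trans-causalizing NAT-modeled Bayesian networks," *IEEE Trans. Cybernetics*, vol. 52, no. 5, 2022, with supplementary materials.

[6] Y. Xiang and D. Loker, "De-causalizing NAT-modeled Bayesian networks for inference efficiency," in *Canadian AI 2018, LNAI 10832*. Springer, 2018.

[7] D. Heckerman and J. Breese, "Causal independence for probability assessment and inference using Bayesian networks," *IEEE Trans. Systems, Man, and Cybernetics, Part A*, vol. 26, no. 6, pp. 826–831, 1996.

[8] N. L. Zhang and D. Poole, "Exploiting causal independence in Bayesian network inference," *J. Artificial Intelligence Research*, vol. 5, pp. 301–328, 1996.

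[9] R. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing*. Silver Spring, MD: To Begin With, 1981.

[10] J.-L. Marichal, "Weighted lattice polynomials of independent random variables," arXiv:0707.0953, 2007.

[11] K. Olesen, U. Kjærulff, F. Jensen, F. V. Jensen, B. Falck, S. Andreassen, and S. Andersen, "A MUNIN network for the median nerve: A case study on loops," *Applied Artificial Intelligence*, vol. 3, no. 2–3, pp. 385–403, 1989.
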